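# A Sharp Roughness Threshold for Solving Singular SPDEs via Misspecified Kernel Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baptista, Calvello, Darcy, Owhadi, Stuart and Yang proposed to solve singular stochastic PDEs by minimizing a negative Sobolev residual with a kernel penalty, and asked whether the minimizers converge as the penalty vanishes. We study this question for the dynamical $\Phi^4$ equations with solutions of regularity $-\alpha$, which are subcritical for $\alpha<1$. When the usual counterterm is included, the answer changes at $\alpha=1/3$. Below this threshold, all global minimizers converge to the renormalized solution. This covers $\Phi^4_2$. Above it, they diverge in the natural solution spaces, and we determine the exponent of the instability. This covers $\Phi^4_3$. The threshold is the same in every dimension $d\ge2$ and for all admissible Sobolev exponents in the loss. Without a counterterm, the minimizers tend to zero for both models.

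## 1. Introduction

### 1.1. Setting and Literature Review

We consider, in dimension $d\ge2$, the equation
$$\mathcal P(u):=Lu+u^3-Cu=\xi\quad\text{on }\Omega=\mathbb R\times\mathbb T^d,\qquad L=\partial_t+1-\Delta. \tag{1.1}$$
The forcing is
$$\xi=\mathbb 1_{[0,T]}(t)\,(1-\Delta)^{(2\alpha+2-d)/4}\zeta,\qquad 0\le\alpha<1,$$
where $\zeta$ is space-time white noise. Switching the noise on at $t=0$ encodes a zero initial condition.

The linear solution $\Psi=L^{-1}\xi$ has spatial regularity just below $-\alpha$, so its cube is undefined. The cases $(d,\alpha)=(2,0)$ and $(3,\frac12)$ are the $\Phi^4_2$ and $\Phi^4_3$ models. Their renormalized solutions are obtained by mollifying $\xi$ and letting the counterterm $C$ diverge [9, 11].

Kernel methods for nonlinear PDEs with classical solutions were developed in [7]. Baptista et al. [2] extended them to rough forcing by measuring the residual in a negative Sobolev norm. Their convergence theorem assumes that a small residual implies a small error, which is false for singular SPDEs. In Section 5 of [2] they propose their minimization problem as an alternative to regularity structures, name $\Phi^4_3$ and KPZ as targets, and leave the existence of a limit open.

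Other analyses of misspecified penalties concern stable nonlinear inverse problems [14] or physics-informed regression [5]. Residual minimization is known to miss the intended solution of some deterministic equations [10, 17]. Singular SPDEs have also been approached by operator learning from simulated solutions [21]. We know of no earlier result on the limit of residual minimizers for a singular SPDE.

The closest results on the SPDE side are the support theorems [8, 13], where high-frequency perturbations of the noise are used to shift renormalization constants. A least-squares minimizer is free to make such perturbations. The question is whether it profits from them.

### 1.2. Contributions and Outline

**Continuum problem.** Let $H^a$ be the parabolic Sobolev spaces on $\Omega$. Following [2], we minimize
$$J(u)=\|\mathcal P(u)-\xi\|_{H^{-s}}^2+\gamma\|u\|_{H^q}^2 \tag{1.2}$$
over the reproducing kernel Hilbert space (RKHS) $H^q$. We also treat the parabolic version of the relaxed problem of [2, Section 5]. There the unknown $\bar u$ and its image $L\bar u$ are replaced in the equation by auxiliary fields $u$ and $f$:
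$$\begin{aligned}\min_{\bar u,u,f}\ &\|f+u^3-Cu-\xi\|_{H^{-s}}^2+\|u-\bar u\|_{H^{2-s}}^2+\|f-L\bar u\|_{H^{-s}}^2\\&+\gamma\big(\|\bar u\|_{H^q}^2+\|u\|_{H^q}^2+\|f\|_{H^{q-2}}^2\big).\end{aligned} \tag{1.3}$$
Define $N$ and $m$ by
$$\gamma=N^{-2(q+s-2)},\qquad m=N^{(3\alpha-1)/2}. \tag{1.4}$$
The minimizer $X$ for the linear equation is a mollification of $\Psi$ at frequency $N$. The corresponding Wick counterterm is $3\mathbb E X^2$.

**Contributions.** The following results hold for both problems and for all global minimizers.

- **(T1)** For $\alpha<1/3$ and the Wick counterterm, the minimizers converge to the renormalized solution (Theorem 4.1).
- **(T2)** For $1/3<\alpha<1$, and counterterms in a wide range around the Wick counterterm, their $L^2$ distance from $X$ is $N^{(3\alpha-1)/2+o(1)}$. They diverge in $L^2([0,T];H_x^{-\vartheta})$ for every $\vartheta<1$. The range includes the standard counterterms of $\Phi^4_3$ (Theorem 5.1).
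- **(T3)** For $C=0$, as originally proposed, and $\alpha\le1/2$, the minimizers tend to zero (Theorem 6.1).

A heuristic explains the threshold. Adding a slowly varying field of size $\lambda$ to $X$ creates a potential $3\lambda^2$. This damps the modes at frequency $N$ and lowers the rescaled loss by $N^{2\alpha}\lambda^2$. It also creates a residual $\lambda^3$. That residual can be cancelled by a high-frequency perturbation correlated with $X^2$, at a cost $N^{2-4\alpha}\lambda^6$. Gain and cost balance at $\lambda=m$.

**Outline.** Section 2 derives an exact expansion of the loss. Section 3 proves a stability estimate for minimizers, which replaces the stability assumption of [2]. Sections 4, 5 and 6 prove (T1), (T2) and (T3). Auxiliary proofs are in the appendix.

### 1.3. Notation

The torus $(\mathbb R/2\pi\mathbb Z)^d$ has unit mass, $\Omega_T=[0,T]\times\mathbb T^d$, and $\langle k\rangle^2=1+|k|^2$. The symbol of $L$ is $\ell=i\omega+\langle k\rangle^2$. We identify multipliers with their symbols and set $\Lambda=|\ell|^{1/2}$ and $\|f\|_{H^a}=\|\Lambda^af\|_2$. Lebesgue and Sobolev norms and pairings refer to $\Omega$ unless marked by a subscript $x$. We write $\mathcal C^a=B^a_{\infty,\infty}(\mathbb T^d)$, and $\Pi_K$ is a smooth cutoff to spatial frequencies $|k|\lesssim K$.

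For $\beta\in[0,1]$, let $\|\Theta\|_{[\beta]}$ be the best constant in
$$|\langle\Theta,f\rangle_x|\le\|\Theta\|_{[\beta]}\|f\|_{L^1_x}^{1-\beta}\|f\|_{W^{1,1}_x}^{\beta}.$$
Then $\|\Theta\|_{[0]}=\|\Theta\|_{L^\infty_x}$, and $\|\Theta\|_{H_x^{-1}}\lesssim\|\Theta\|_{[\beta]}\lesssim\|\Theta\|_{\mathcal C^{-\beta'}}$ for $0<\beta'<\beta$. We denote by $[\![\Theta]\!]_\beta$ the $L^1\cap L^\infty$ norm of $t\mapsto\|\Theta(t)\|_{[\beta]}$. With $\|f\|_*=\|f\|_\infty+\|f\|_{L^4_tL^\infty_x}$, Hölder's inequality gives
$$\|fg\|_2\le\|f\|_*\|g\|_{L^3+L^4}. \tag{1.5}$$

We write $a\prec b$, or $b\succ a$, if for every $\varepsilon>0$ we have $a\le N^\varepsilon b$ on events whose probability tends to one as $\gamma\to0$. These events depend only on the noise, and the bounds hold on them for all minimizers at once. We write $a\ll b$ if $a\prec N^{-\theta}b$ for some $\theta>0$. Since $\alpha<1$,
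$$N^{2\alpha-1}\ll m\ll N^\alpha .$$

## 2. The Continuum Problem

Put $F(u)=u^3-Cu$, $\sigma=s-2$, and
$$A=(N/\Lambda)^\sigma,\qquad B=(\Lambda/N)^q,\qquad z=B^2/A^2.$$
Two assumptions are in force throughout.

**Assumption H.** The exponents satisfy $q\ge s>2+\alpha$ and $q>(d+2)/2$.

The condition $s>2+\alpha$ is exactly what makes the loss finite, and $q>(d+2)/2$ makes $H^q$ an RKHS.

**Assumption C.** The counterterm $C=C_\gamma(t)$ is deterministic, and $\|C\|_\infty+\|C\|_2+\|BC\|_2\prec N^{2\alpha}$.

### 2.1. Existence of a Minimizer and Expansion of the Loss

For problem (1.2), set $\chi=(1+z)^{-1}$ and $\mu=A^2z\chi$. For problem (1.3), set
$$\chi=(1+6z+5z^2+z^3)^{-1},\qquad\mu=A^2(3z+4z^2+z^3)\chi,$$
and let $J(u)$ be the minimum over $\bar u$ and $f$. In both cases $\mu\asymp\min(A,B)^2$. Define
$$X=\chi\Psi,\qquad Y=N^2(L^*)^{-1}\mu\Psi,\qquad M(t)=3\mathbb E X(t,x)^2-C(t).$$

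**Proposition 2.1.** *Almost surely $J$ has a minimizer. With $Z=u-X+L^{-1}F(u)$,*
$$N^{2\sigma+2}J(u)=\mathrm{const}+I(u)-2\langle Y,F(u)\rangle, \tag{2.1}$$
*where the constant does not depend on $u$ and*
$$I(u)\asymp N^2\big(\|AZ\|_2^2+\|B(u-X)\|_2^2\big). \tag{2.2}$$

*Proof.* We have $N^{2\sigma}J(u)=\mathcal Q(u,\Psi-L^{-1}F(u))$ for a translation-invariant quadratic form $\mathcal Q$. For (1.2) it is
$$\mathcal Q(u,g)=\|A(u-g)\|_2^2+\|Bu\|_2^2.$$
For (1.3), writing $f=Lf_0$, it is at each frequency the minimum over $\bar u,f_0$ of
$$A^2\big(|g-f_0|^2+|f_0-\bar u|^2+|\bar u-u|^2\big)+B^2\big(|f_0|^2+|\bar u|^2+|u|^2\big).$$
The second form lies between $1/3$ and $3$ times the first.

A minimizing sequence is bounded in $H^q$, so a subsequence converges weakly and locally uniformly to some $u$. Then $F(u_n)\rightharpoonup F(u)$ in $L^2$, and $u$ is a minimizer by weak lower semicontinuity of $\mathcal Q$.

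Solving the normal equations shows that $\mathcal Q(\cdot,g)$ is minimized at $\chi g$, with value $\langle\mu g,g\rangle$. Hence
$$\mathcal Q(X+w,\Psi+g)=\mathcal Q(X,\Psi)+\mathcal Q(w,g)+2\langle\mu\Psi,g\rangle .$$
Take $w=u-X$ and $g=-L^{-1}F(u)$. ∎

### 2.2. Gaussian Fields and Exact Solutions

Colons denote Wick products. The next two lemmas are proved in the appendix.

**Lemma 2.2 (Gaussian Estimates).** *Let $\Xi_i\in\{X,Y\}$ and $j\in\{1,2,3\}$.*

1. *For $\beta\in[0,1]$, $[\![{:}\Xi_1\cdots\Xi_j{:}]\!]_\beta\prec N^{(j\alpha-\beta)_+}$. Also $\|BX\|_2\prec N^\alpha$, and $\mathbb EX^2$ satisfies Assumption C.*
2. *We have $\|\mathbb E[\Xi_1\Xi_2]\|_{L^1\cap L^\infty}\prec N^{2\alpha}$. There are numbers $b_0$ and $b\asymp N^{2\alpha}$ such that $\mathbb EX^2-b_0\mathbb 1_{[0,T]}$ and $\mathbb E[XY]-b\mathbb 1_{[0,T]}$ have $L^1\cap L^2$ norm $\prec N^{(2\alpha-1)_+}$.*
3. *For each compact subset of $(0,T)$ there is $k_0$ such that $\mathbb E|\hat X(t,k)|^2\gtrsim|k|^{2\alpha-d}$ on that set whenever $k_0\le|k|\le N$.*
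4. *If $\alpha<\alpha'<1/3$, then ${:}X^j{:}\to{:}\Psi^j{:}$ in probability in $L^\nu_t\mathcal C^{-j\alpha'}$ for every $\nu\in[1,\infty)$.*
5. *If $D_af=f(\cdot+a)-f$ is a spatial increment with $|a|\ge N^{-1}$, then $[\![{:}(D_aX)^2{:}]\!]_1\prec N^{2\alpha}|a|$.*
6. *If $\alpha>1/3$, $1\le K\le N$, and $P'_K$ is a smooth cutoff to $|\omega|\lesssim K^2$, then $\|P'_K{:}X^3{:}\|_{L^2_tH_x^{-1}}\prec m^2(K/N)^{\alpha-1/3}$.*

**Lemma 2.3 (Exact Solutions).** *For $\Xi\in H^q$, the equation $Lv+F(\Xi+v)=0$ has a unique solution $v\in H^q$. If $\|\Xi\|_*+\|B\Xi\|_2\prec N^\alpha$, then*
$$\|v\|_*\prec N^\alpha,\qquad\|\nabla v\|_\infty\prec N^{2\alpha},\qquad\|Bv\|_2\prec N^{3\alpha-2}.$$

## 3. Stability of Minimizers

We compare a minimizer $u$ with a reference field $U\in H^q$. Put
$$e=u-U,\qquad V=3U^2-C,\qquad W=V+3Ue+e^2,$$
$$G=F(u)-F(U)=We,\qquad S=L(U-X)+F(U).$$
Then
$$Le+G=LZ-S. \tag{3.1}$$
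The quantities to be bounded are
$$\mathcal E=\|AZ\|_2^2+\|Be\|_2^2,\qquad R=\|e\|_{L^3+L^4},\qquad r=m+R+N^{1-\alpha}\mathcal E^{1/2}.$$
With $\beta=(1+\alpha)/2$, define
$$h(t)=6\|U(t)\|_{L^\infty_x},\qquad\kappa(t)=|M|+\|V-M\|_{[1]}^2+\|U\|_{[\beta]}^{2/(1-\beta)}.$$

**Assumption U.** The reference field satisfies:

- **(U1)** $\|U\|_*\prec N^\alpha$, $\|S\|_\infty\prec N^{3\alpha}$ and $\|S\|_{L^2_tH^{-1}_x}\prec m^2$.
- **(U2)** $N^2\mathcal E\prec|\langle Y,G\rangle|+N^{2\alpha}m^2$.
- **(U3)** One of the following holds:
  - (a) $S=0$, $\|\kappa\|_{L^1}$ is bounded in probability, and $[\![YV]\!]_1\prec N^{2\alpha}$;
  - (b) $\|\kappa\|_{L^1\cap L^2}\prec m^2$ and $[\![YV]\!]_1\prec N^{2\alpha}$;
  - (c) $S=0$ and $C=0$.

*Remark 3.1.* Let $v$ be given by Lemma 2.3 with $\Xi=X$. Then $U=X+v$ solves $\mathcal P(U)=\chi\xi$, and we call it the *mollified solution*. It has $S=0$ and satisfies (U1). Moreover $I(U)\asymp N^2\|Bv\|_2^2\prec m^4$, so $J(u)\le J(U)$ and (2.1) give (U2).

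### 3.1. Splitting the Error

The loss controls the right side of (3.1) only in a weak norm. We first remove from $e$ a part that is small in $L^2$, leaving an equation with an $L^1$ source.

**Lemma 3.2.** *Under (U1), $\|e\|_4^2\prec N^\alpha r$. Moreover $e=\phi+y$, where*
$$L\phi+We=S_1-S,\qquad\|y\|_2\prec N^{\alpha-1}r,\qquad\|S_1\|_1\prec N^{2\alpha-1}r^2 .$$
*Here $\phi\in H^2$, and $\|\phi\|_\infty\prec N^{c_0}$ for a fixed $c_0$.*

*Proof. Step 1: The $L^4$ bound.* Let $\mathsf H$ be the Hilbert transform in time, with symbol $i\operatorname{sgn}\omega$. It is bounded on $L^3$ and $L^4$. Following Kaplan [15], test (3.1) with $\tilde e=e+\varepsilon_0\mathsf He$. For a small fixed $\varepsilon_0$,
$$\langle Le+e^3,\tilde e\rangle\gtrsim\|e\|_{H^1}^2+\|e\|_4^4.$$
Since $\||V|^{1/2}\|_*\prec N^\alpha$, inequality (1.5) gives
$$|\langle Ve+3Ue^2,\tilde e\rangle|\prec N^{2\alpha}R^2+N^\alpha R\|e\|_4^2 .$$
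Since $1\le s\le q$, we have $A^{-1}\Lambda^2=N^2(\Lambda/N)^s\le N\Lambda+N^2B$. Therefore
$$|\langle LZ-S,\tilde e\rangle|\prec(N\mathcal E^{1/2}+m^2)\|e\|_{H^1}+N^2\mathcal E .$$
Young's inequality yields $\|e\|_4^4\prec N^{2\alpha}r^2$.

*Step 2: The splitting.* Let $P$ be a smooth space-time cutoff to $\Lambda\lesssim N$. It is uniformly bounded on $L^1$ and $L^\infty$. Set
$$G_2=e^3\mathbb 1_{|e|>N},\quad G_1=G-G_2,\quad S_1=(1-P)G_2,\quad\phi=L^{-1}(S_1-S-G).$$
Then $\|S_1\|_1\lesssim N^{-1}\|e\|_4^4$, and
$$\|G_1\|_2\prec N^{2\alpha}R+N\|e\|_4^2\prec N^{1+\alpha}r.$$
By (3.1),
$$y=Z-L^{-1}S_1=PZ+(1-P)\big(e+L^{-1}G_1+L^{-1}S\big).$$
Hence $\|y\|_2\lesssim\mathcal E^{1/2}+N^{-2}\|G_1\|_2+N^{-1}\|S\|_{H^{-1}}\prec N^{\alpha-1}r$.

Finally, $\gamma\|u\|_{H^q}^2\le J(0)\le\|\xi\|_{H^{-s}}^2$ bounds $\|e\|_\infty$ by a power of $N$. The same then holds for $\phi$, since $L^{-1}$ is bounded on $L^\infty$. ∎

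### 3.2. A Weighted Energy Inequality

The next estimate is a substitute for Kato's inequality [16] that tolerates distributional coefficients. Its test functions are of the kind used for equations with $L^1$ data [3].

**Lemma 3.3.** *Let $e=\phi+y$ with $\phi\in H^2\cap L^\infty$ and $y\in L^2\cap L^\infty$. Suppose that $L\phi+We=S_1-S_2$ with $S_1,S_2\in L^2$. For $p\in(1,2]$ put*
$$\rho=(m^2+\phi^2)^{1/2},\qquad\eta=\rho^{p-2}\phi,\qquad\mathcal H(t)=\frac1p\int(\rho^p-m^p)\,dx,$$
$$\mathcal D=|S_1|+(|V|+h^2+e^2)|y|+hy^2 .$$
*Then, with constants depending on $p$,*
$$\mathcal H'+c\int\rho^{p-2}\big(\phi^2+|\nabla\phi|^2+e^2\phi^2\big)dx\lesssim\kappa\mathcal H+m^{p-2}\|S_2\|_{H_x^{-1}}^2+\int|\eta|\mathcal D\,dx. \tag{3.2}$$

*Proof.* Let $\tau$ and $\tau_e$ be the truncations of $\phi$ and $e$ to $[-h,h]$. Since $3|U|\le h/2$, we have $3|U||e-\tau_e|\le e^2/2$. Also $|\tau-\tau_e|\le|y|$. Therefore
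$$3Ue+e^2\ge3U\tau+\tfrac14(e^2+\tau^2)-h|y|. \tag{3.3}$$
Put
$$E_0=\int\phi\eta\,dx,\qquad E_1=\int\rho^{p-2}(\phi^2+|\nabla\phi|^2)\,dx,\qquad E_2=\int\tau^2\phi\eta\,dx.$$
We have $(p-1)\rho^{p-2}\le\partial\eta/\partial\phi\le\rho^{p-2}$ and $E_0\le2\mathcal H$. Test $L\phi+W\phi=S_1-S_2-Wy$ with $\eta$ and use (3.3):
$$\mathcal H'+(p-1)E_1+\tfrac14E_2+\tfrac14\int e^2\phi\eta\,dx\lesssim|\langle V,\phi\eta\rangle_x|+|\langle U,\tau\phi\eta\rangle_x|+|\langle S_2,\eta\rangle_x|+\int|\eta|\mathcal D\,dx .$$
Pointwise, $|\nabla(\phi\eta)|\le2|\eta||\nabla\phi|$ and $|\nabla(\tau\phi\eta)|\le3|\tau\eta||\nabla\phi|$. By Cauchy–Schwarz, the first three terms on the right are at most constant multiples of
$$|M|E_0+\|V-M\|_{[1]}(E_0E_1)^{1/2},\qquad\|U\|_{[\beta]}\big(E_2E_0^{1-\beta}E_1^\beta\big)^{1/2},\qquad\|S_2\|_{H_x^{-1}}(m^{p-2}E_1)^{1/2}.$$
Young's inequality absorbs $E_1$ and $E_2$. ∎

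### 3.3. The Stability Estimate

Write $\mathcal G=\int_\Omega(\phi^2+|\nabla\phi|^2)/\rho$. Call $\varpi(t)\ge0$ a *weight* if $\|\varpi\|_{L^1\cap L^\infty}\le1$. For every weight, Hölder's inequality gives
$$\int\varpi\|\phi\|_{L^1_x}dt\lesssim R+\|y\|_2,\qquad\int\varpi\|\phi\|_{W^{1,1}_x}dt\lesssim\mathcal G^{1/2}(m+R+\|y\|_2)^{1/2}. \tag{3.4}$$
The first bound needs only $\|\varpi\|_{L^1\cap L^2}\le1$.

**Proposition 3.4 (Stability).** *Under Assumption U,*
$$R\prec m,\qquad\mathcal E^{1/2}+\|y\|_2\prec N^{\alpha-1}m .$$
*In cases (a) and (b), $\mathcal G\prec m^3$. In case (c), $\|U^2\phi\|_1+\|L\phi\|_1\prec m^3$.*

*Proof.* Lemma 3.2 gives
$$\|\mathcal D\|_1\prec N^{2\alpha-1}r^2+N^{3\alpha-1}r\lesssim mr^2 .$$

*Step 1: The error in cases (a) and (b).* Integrate (3.2) over $\mathbb R$, noting that $\mathcal H(-\infty)=0$. In case (a), use Gronwall's inequality. In case (b), use $\mathcal H\le\int|\phi|^pdx$, the bound $\int_\Omega\kappa|\phi|\prec m^2r$ from (3.4), and $m^{-1}\|S\|^2_{L^2_tH_x^{-1}}\prec m^3$.

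The function $\rho$ is bounded above and below by fixed powers of $N$. Taking $p$ close to $1$ therefore makes all factors $\rho^{\pm(p-1)}$ smaller than any prescribed power of $N$. We obtain
$$\mathcal G+\int_\Omega e^2\phi^2/\rho\prec mr^2 .$$
The map $x\mapsto x^2/(m^2+x^2)^{1/2}$ is $2$-Lipschitz and $e^2|y|\le\mathcal D$. Hence
$$\int_\Omega\frac{e^4}{m+|e|}\prec mr^2.$$
Splitting $e$ at height $m$ gives $R^3\prec mr^2$.

*Step 2: Closing the estimate.* By (1.5), (3.4) and Lemma 3.2,
$$\begin{aligned}|\langle Y,G\rangle|&\le|\langle YV,\phi\rangle|+\|YV\|_2\|y\|_2+\|Ye\|_2\big(3\|Ue\|_2+\|e\|_4^2\big)\\&\prec N^{2\alpha}\big(m^{1/2}r^{3/2}+mr+Rr\big).\end{aligned}$$
With (U2), this gives $r^2\prec m^{1/3}r^{5/3}$. Thus $r\prec m$, and the claims follow.

*Step 3: Case (c).* Here $W\ge\max(\frac34U^2,\frac14e^2)$. Testing the equation for $\phi$ with approximations of $\operatorname{sgn}\phi$ gives
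$$\|W\phi\|_1\le\|S_1\|_1+\|Wy\|_1\prec mr^2.$$
Consequently $\|G\|_1+\|L\phi\|_1+R^3\prec mr^2$. Now (U2) gives
$$r^2\prec m^{2/3}r^{4/3}+N^{-\alpha}mr^2.$$
Since $m\ll N^\alpha$, again $r\prec m$. ∎

## 4. Convergence Below the Threshold

Let $\alpha<1/3$. The renormalized solution with mass $M_0$, in the sense of Da Prato and Debussche [9], is $\Phi=\Psi+v_0$, where
$$Lv_0+{:}\Psi^3{:}+3{:}\Psi^2{:}v_0+3\Psi v_0^2+v_0^3+M_0(\Psi+v_0)=0,\qquad v_0|_{t\le0}=0. \tag{4.1}$$
The proof below includes existence and uniqueness of $v_0\in C([0,T];\mathcal C^{2/3})$.

**Theorem 4.1 (Convergence).** *Let $0\le\alpha<1/3$, and suppose that $M\to M_0$ in $L^\nu(\mathbb R)$ for every $\nu\in[1,\infty)$. Then the minimizers $u^\gamma$ satisfy, in probability,*
$$u^\gamma-X\to v_0\ \text{ in }L^3(\Omega_T),\qquad u^\gamma\to\Phi\ \text{ in }L^2([0,T];H_x^{-\vartheta})\ \text{ for all }\vartheta>\alpha .$$
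*Their distance from the mollified solution satisfies $\|u^\gamma-U\|_{L^3(\Omega_T)}\prec N^{-(1-3\alpha)/2}$.*

For example, one may take $C=3\mathbb EX^2-M_0$ with any $M_0\in C_c^\infty(\mathbb R)$.

*Proof.* Let $U=X+v$ be the mollified solution, and fix $\alpha'\in(\alpha,1/3)$. Then $v$ solves the equation in (4.1) with $X,M$ in place of $\Psi,M_0$. In this proof, "bounded" means bounded in probability as $\gamma\to0$. The first two steps follow [9, 18].

*Step 1: Bounds on $v$.* Test the equation with $v^{p-1}$, for even $p\ge2$. Put
$$E_0=\int v^pdx,\qquad E_1=\int v^{p-2}(v^2+|\nabla v|^2)dx,\qquad E_2=\int v^{p+2}dx.$$
Then
$$\begin{aligned}\tfrac1pE_0'+E_1+E_2\lesssim{}&\|X\|_{[1/2]}E_2^{1/2}(E_0E_1)^{1/4}+\|3{:}X^2{:}+M\|_{[1]}(E_0E_1)^{1/2}\\&+\|{:}X^3{:}+MX\|_{[1]}E_0^{1/2-1/p}E_1^{1/2}.\end{aligned}$$
By Young's inequality, $a=E_0^{2/p}$ satisfies $a'+a\le\kappa_0(1+a)$. Here $\kappa_0$ is bounded in $L^1(\mathbb R)$ by Lemma 2.2(4). Thus $\|v(t)\|_{L^p_x}$ is bounded in $L^2\cap L^\infty$ for every $p$.

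Take $p=2d$. The Besov product and embedding theorems [1] give
$$\|Xv^2\|_{\mathcal C^{-1}}\lesssim\|X\|_{\mathcal C^{-\alpha'}}\|v\|_{L^p_x}\|v\|_{\mathcal C^{2/3}},\qquad\|{:}X^2{:}v\|_{\mathcal C^{-1}}\lesssim\|{:}X^2{:}\|_{\mathcal C^{-2\alpha'}}\|v\|_{\mathcal C^{2/3}},$$
and $\|v^3\|_{\mathcal C^{-1}}\lesssim\|v\|_{L_x^{3p}}^3$. Hence $\|Lv\|_{\mathcal C^{-1}}\le\kappa_1(1+\|v\|_{\mathcal C^{2/3}})$, where $\kappa_1$ is bounded in every $L^\nu$ with $\nu<\infty$.

The norm of $e^{t(\Delta-1)}:\mathcal C^{-1}\to\mathcal C^{2/3}$ is $O(t^{-5/6}e^{-t/2})$, which lies in $L^1\cap L^{7/6}$. Duhamel's formula and Hölder's inequality give
$$\|v(t)\|_{\mathcal C^{2/3}}^7\lesssim\int_{-\infty}^t\kappa_1^7\big(1+\|v\|_{\mathcal C^{2/3}}^7\big)dt'. \tag{4.2}$$
By Gronwall's inequality and then Young's convolution inequality, $v$ is bounded in $L^\nu_t\mathcal C^{2/3}$ for all $\nu\in[1,\infty]$.

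*Step 2: Convergence of $v$.* Subtract the equations for two values of $\gamma$. The difference satisfies (4.2) with a new coefficient that is bounded in $L^7$, and with an inhomogeneous term that tends to zero by Lemma 2.2(4). Hence $v$ is Cauchy in probability in $L^\infty_t\mathcal C^{2/3}$, and its limit solves the equation in (4.1). The same difference estimate gives uniqueness and shows that the limit vanishes for $t\le0$.

*Step 3: The minimizers.* We have $V-M=3{:}X^2{:}+6Xv+3v^2$, so $\|\kappa\|_{L^1}$ is bounded by Step 1. Also
$$YV=3{:}YX^2{:}+6\mathbb E[XY]X+MY+6YXv+3Yv^2. \tag{4.3}$$
By Lemma 2.2 and Step 1, each term has $[\![\cdot]\!]_1$ norm $\prec N^{2\alpha}$. Remark 3.1 and case (a) of Proposition 3.4 give $\|u^\gamma-U\|_{L^3(\Omega_T)}\prec m$. Since $m\ll1$ and $X\to\Psi$, the theorem follows. ∎

## 5. Divergence Above the Threshold

**Theorem 5.1 (Divergence).** *Let $1/3<\alpha<1$, and suppose that $\|M\|_{L^1\cap L^2}\ll N^{3\alpha-1}$. Then the minimizers satisfy*
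$$m\prec\|u^\gamma-X\|_{L^2(\Omega_T)}\prec m,\qquad\|u^\gamma\|_{L^2([0,T];H_x^{-\vartheta})}\succ m^{1-\vartheta}\quad(0\le\vartheta<1).$$
*In particular, these norms tend to infinity in probability.*

*Remark 5.2 (The $\Phi^4_3$ Model).* The renormalized solution belongs to $L^2([0,T];H_x^{-\vartheta})$ for $\vartheta>1/2$, and the standard counterterms have the form $3b_0+O(\log N)$ [11]. Let $C$ take such a value on $[0,T]$, and cut it off smoothly within distance $N^{-2}$ of that interval. Then Assumption C holds, and $\|M\|_{L^1\cap L^2}\prec1$ by Lemma 2.2(2). The theorem applies with $m=N^{1/4}$. It still applies after any change of the constant by $O(N^{1/2-\varepsilon})$.

Throughout this section we take $U=X$, so that
$$V=3{:}X^2{:}+M,\qquad S={:}X^3{:}+MX.$$
Lemma 2.2, and (4.3) with $v=0$, give (U1) and case (b) of (U3). In fact
$$\|\kappa\|_{L^1\cap L^2}\ll m^2,\qquad[\![{:}X^2{:}]\!]_1\ll m. \tag{5.1}$$

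### 5.1. The Gain from a Slowly Varying Field

**Lemma 5.3.** *There is $\delta_0=\delta_0(\alpha)>0$ with the following property. If a random field $e=\phi+y$ satisfies $R\prec m$, $\|y\|_2\prec N^{\alpha-1}m$ and $\mathcal G\prec m^3$, then*
$$\big|\langle Y,F(X+e)-F(X)\rangle-3b\|e\|_{L^2(\Omega_T)}^2\big|\prec N^{2\alpha-\delta_0}m^2. \tag{5.2}$$
*Moreover, for every weight $\varpi$ and every $K\ge1$,*
$$\int_\Omega\varpi|e-\Pi_Ke|^2\prec m^2(m/K+N^{\alpha-1})^{1/2}. \tag{5.3}$$

*Proof.* By (3.4), $\int\varpi|e-\Pi_Ke|\prec m^2/K+N^{\alpha-1}m$. Also $\int\varpi|e-\Pi_Ke|^3\prec m^3$. Cauchy–Schwarz gives (5.3).

The pairing in (5.2) equals $\langle YV,e\rangle+3\langle XY,e^2\rangle+\langle Y,e^3\rangle$. The cubic term is at most $\prec N^\alpha m^3\ll N^{2\alpha}m^2$ in absolute value.

For the linear term, (3.4) gives $|\langle\Theta,\phi\rangle|\prec m^{1+\beta'}[\![\Theta]\!]_{\beta'}$ for $\beta'\in[0,1]$. Use $\beta'=1$ for ${:}YX^2{:}$, and $\beta'=\alpha$ for $6\mathbb E[XY]X+MY$. This yields
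$$|\langle YV,e\rangle|\prec N^{3\alpha-1}m^2+N^{2\alpha}m^{1+\alpha}+N^{3\alpha}\|y\|_2\ll N^{2\alpha}m^2.$$

For the quadratic term, take $K=N^\alpha$. By (5.3) and Bernstein's inequality,
$$\begin{aligned}|\langle{:}XY{:},e^2\rangle|&\le|\langle{:}XY{:},e^2-(\Pi_Ke)^2\rangle|+|\langle{:}XY{:},(\Pi_Ke)^2\rangle|\\&\prec N^{2\alpha-(1-\alpha)/8}m^2+N^{(2\alpha-1)_+}Km^2\ll N^{2\alpha}m^2 .\end{aligned}$$
Finally, Lemma 2.2(2) and interpolation show that $\mathbb E[XY]-b\mathbb 1_{[0,T]}$ has $L^2\cap L^3$ norm $\ll N^{2\alpha}$. Its pairing with $e^2$ is therefore $\ll N^{2\alpha}m^2$. All the powers gained depend only on $\alpha$. ∎

### 5.2. A Competitor with Small Loss

**Lemma 5.4.** *Let $\lambda=mN^{-\delta}$, with $\delta>0$ sufficiently small. There is $u'\in H^q$ such that*
$$2\langle Y,F(u')-F(X)\rangle-I(u')\succ N^{2\alpha}\lambda^2 .$$

*Proof.* We use finitely many relations $\ll$ involving $m$. For small $\delta$ they remain true with $\lambda$ in place of $m$.

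*Step 1: Construction and cost.* Let $\tilde\Pi=\varphi(k/N)$, where $\varphi\in C_c^\infty(\mathbb R^d\setminus\{0\})$ is real, even, and equal to $1$ on $\frac14\le|k|\le2$. Put
$$Z_0=-\lambda^3N^{-4\alpha}\,\tilde\Pi^2(X^2).$$
Lemma 2.2 and the product estimate (A.1) give
$$\|Z_0\|_*+\|Z_0\|_2+\|AZ_0\|_2+\|BZ_0\|_2\prec\lambda^3N^{-2\alpha}.$$
Let $v$ be given by Lemma 2.3 with $\Xi=X+Z_0$. Set $e=Z_0+v$ and $u'=X+e$. The field $Z$ associated with $u'$ is exactly $Z_0$. Since $N^{3\alpha-2}\ll\lambda^3N^{-2\alpha}$, (2.2) gives
$$I(u')\prec N^{2-4\alpha}\lambda^6=N^{2\alpha-4\delta}\lambda^2. \tag{5.4}$$

*Step 2: Upper bounds on $e$.* Take $K=N^{1-(1-\alpha)/8}$ and set
$$y_1=-L^{-1}(1-P'_K){:}X^3{:},\qquad y=Z_0+y_1,\qquad\phi=v-y_1 .$$
The operator $\partial_tL^{-1}$ is bounded on $L^2$ and $L^4$ by maximal regularity. The kernel of $\partial_t^{-1}(1-P'_K)$ has $L^1$ norm $O(K^{-2})$. Hence
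$$\|y_1\|_{L^2\cap L^4}\prec K^{-2}N^{3\alpha}\ll\lambda^3N^{-2\alpha},\qquad\|y\|_{L^2\cap L^4}\prec\lambda^3N^{-2\alpha}\le N^{\alpha-1}\lambda .$$
We have $L\phi+We=-S_2$ with $S_2=P'_K{:}X^3{:}+MX$. By Lemma 2.2(6) and the assumption on $M$, $\|S_2\|_{L^2_tH^{-1}_x}\prec\lambda^2$.

Integrate (3.2) with $p=2$, and write $a=\|\phi\|_4$. By (5.1), Hölder's inequality and $e^2\ge\phi^2/2-y^2$,
$$\|\phi\|_{L^2_tH^1_x}^2+a^4\prec\lambda^4+\lambda^3a+\lambda^2a^2+\lambda a^3 .$$
Therefore
$$\|\phi\|_4+\|e\|_4\prec\lambda,\qquad\|\phi\|_{L^2_tH^1_x}\prec\lambda^2. \tag{5.5}$$
In particular, Lemma 5.3 applies to $e$.

*Step 3: A lower bound on $e$.* Test the equation for $\phi$ with a fixed nonzero $\psi\in C_c^\infty(0,T)$, $\psi\ge0$:
$$\langle\psi,e^3\rangle=-\langle\psi V,Z_0\rangle-\langle\psi,L\phi+S_2\rangle-\langle\psi V,\phi+y_1\rangle-3\langle\psi X,e^2\rangle .$$
By (5.1) and (5.5), the absolute values of the last three terms are, respectively,
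$$\prec\lambda^2,\qquad\prec\|M\|_2\lambda+[\![{:}X^2{:}]\!]_1\lambda^2+N^{2\alpha}\|y_1\|_2,\qquad\prec\lambda^{2+\alpha}+N^\alpha\lambda\|y\|_2 .$$
For the last bound we used $[\![X]\!]_\alpha\prec1$ on the term $\phi^2$. All three bounds are $\ll\lambda^3$.

Since $Z_0$ has zero spatial mean, the first term equals
$$3\lambda^3N^{-4\alpha}Q,\qquad Q=\int_\Omega\psi\,|\tilde\Pi(X^2)|^2 .$$
Wick's formula and Lemma 2.2(3) give $\mathbb EQ\gtrsim N^{4\alpha}$. The Carbery–Wright inequality [6] states that a polynomial $Q$ of degree at most four in Gaussian variables satisfies
$$\mathbb P\big(|Q|\le\varepsilon\,\mathbb E|Q|\big)\lesssim\varepsilon^{1/4},$$
uniformly in the number of variables. By approximation it applies here, so $Q\succ N^{4\alpha}$.

It follows that $\|e\|_{L^3(\Omega_T)}\succ\lambda$. On $\Omega_T$ we have $\|e\|_3^3\le\|e\|_2\|e\|_4^2$, so (5.5) gives $\|e\|_{L^2(\Omega_T)}\succ\lambda$. If $2\delta<\delta_0$, the lemma follows from (5.2) and (5.4). ∎

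### 5.3. Proof of Theorem 5.1

Let $u$ be a minimizer and $e=u-X$. By (2.1), $J(u)\le J(u')$ and Lemma 5.4,
$$2\langle Y,G\rangle-I(u)\succ N^{2\alpha}\lambda^2 . \tag{5.6}$$
In particular (U2) holds. Case (b) of Proposition 3.4 gives $\|e\|_{L^2(\Omega_T)}\prec m$, together with the hypotheses of Lemma 5.3. Then (5.2) and (5.6) give $\|e\|_{L^2(\Omega_T)}\succ\lambda$. Since $\delta$ is arbitrarily small, $\|e\|_{L^2(\Omega_T)}\succ m$.

Now take $K=mN^\theta$ with $\theta>0$ small. By (5.3), $\|e-\Pi_Ke\|_{L^2(\Omega_T)}\ll m$. A variance computation gives $\|\Pi_KX\|_2\prec K^\alpha\ll m$. Hence
$$\|u\|_{L^2([0,T];H_x^{-\vartheta})}\gtrsim K^{-\vartheta}\|\Pi_Ku\|_{L^2(\Omega_T)}\succ N^{-\theta}m^{1-\vartheta}.$$
Since $\theta$ is arbitrarily small, the proof is complete. ∎

## 6. The Problem Without a Counterterm

Hairer, Ryser and Weber [12] showed that unrenormalized solutions with mollified white noise tend to zero in two dimensions. The minimizers do the same, including in the case of $\Phi^4_3$.

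**Theorem 6.1 (Triviality).** *Let $0\le\alpha\le1/2$ and $C=0$. Then $\langle u^\gamma,\psi\rangle\to0$ in probability for every $\psi\in C_c^\infty((0,T)\times\mathbb T^d)$.*

*Proof.* Let $U=X+v$ be the mollified solution. Fix a compact interval $\mathcal I\subset(0,T)$ whose interior contains the time support of $\psi$.

*Step 1: Coercivity of $U^2$.* Let $a=(N^{-7/8},0,\dots,0)$ and $\varsigma=\max(N^{2\alpha},\log N)$. Lemma 2.2(3) gives $\mathbb E(D_aX)^2\gtrsim\varsigma$ on $\mathcal I$, and Lemma 2.3 gives $\|D_av\|_\infty^2\ll\varsigma$. With probability tending to one, therefore,
$$(D_aU)^2\ge c\varsigma+\tfrac12{:}(D_aX)^2{:}\quad\text{on }\mathcal I\times\mathbb T^d.$$
For $f\ge0$ on $\mathbb T^d$, put $f_a=\min(f,f(\cdot+a))$. Then
$$\int(D_aU)^2f_a\le4\int U^2f,\qquad\int f\le\int f_a+|a|\int|\nabla f|.$$
Using Lemma 2.2(5), we obtain, simultaneously for all $t\in\mathcal I$ and all such $f$,
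$$\int f\,dx\lesssim\varsigma^{-1}\int U^2f\,dx+N^{-13/16}\|f\|_{W_x^{1,1}}. \tag{6.1}$$

*Step 2: The minimizer is close to $U$.* Apply case (c) of Proposition 3.4. Heat kernel bounds give $\|\phi\|_{L^1_tW_x^{1,1}}\lesssim\|L\phi\|_1\prec m^3$. Taking $f=|\phi|$ in (6.1), and using $\alpha\le1/2$,
$$\|u^\gamma-U\|_{L^1(\mathcal I\times\mathbb T^d)}\prec m^3(N^{-2\alpha}+N^{-13/16})+N^{\alpha-1}m\ll1 .$$

*Step 3: $U$ tends to zero.* We use the Gaussian Poincaré inequality; see [20] for a related use. Let $g\in H^2$ solve $L^*g+3U^2g=\psi$. Then
$$\|g\|_{L^2_tH^1_x}^2+3\|Ug\|_2^2\le\|\psi\|_2^2.$$
Taking $f=g^2$ in (6.1) shows that $g\to0$ in $L^2(\mathcal I\times\mathbb T^d)$ in probability. The function $g$ vanishes after the support of $\psi$. Before that support, its $L^2_x$ norm decays exponentially backward in time. Thus $\mathbb E\|g\|_2\to0$ by bounded convergence.

The variable $\langle U,\psi\rangle$ is odd in $\zeta$. Differentiating $LU+U^3=\chi\xi$ shows that its gradient in $\zeta$ is $\mathbb 1_{[0,T]}\langle\nabla\rangle^{\alpha+1-d/2}\chi g$, which is uniformly bounded in $L^2$. The Gaussian Poincaré inequality [4] bounds the variance by the mean squared norm of this gradient. Since $\alpha+1-d/2\le1/2$,
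$$\mathbb E\langle U,\psi\rangle^2\le\mathbb E\|g\|_{L^2_tH^{1/2}_x}^2\le\|\psi\|_2\,\mathbb E\|g\|_2\to0 .\qquad∎$$

*Remark 6.2 (The Unknown in the Relaxed Problem).* For (1.3), the three theorems describe the auxiliary field $u$. With $w=u-X$, the normal equations for $\bar u$ and $f$ give
$$\bar u=(1+z)X+w-\frac{z}{1+z}w-\frac{Z}{(1+z)(3+z)} .$$
The last two terms have $L^2$ norm at most $\|Bw\|_2+\|AZ\|_2\prec N^{\alpha-1}m$ in each theorem. The multiplier $(1+z)\chi$ is bounded by $1$ and tends to $1$. Hence the convergence to $\Phi$, the lower bound $m^{1-\vartheta}$ and the convergence to zero all hold for $\bar u$ as well.

## 7. Conclusion

The kernel solution concept of [2] recovers the renormalized $\Phi^4$ dynamics when a counterterm is supplied and $\alpha<1/3$. In particular, it solves $\Phi^4_2$. It does not recover $\Phi^4_3$ in the natural solution spaces: the minimizers tend to zero without a counterterm and diverge with the standard one. The failure occurs for exact global minimizers of the continuum loss, so it is not an effect of discretization or training.

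Some cases remain open. We have not treated the KPZ equation, or the renormalized problem at $\alpha=1/3$. Theorem 5.1 does not exclude convergence in $L^2_tH_x^{-\vartheta}$ with $\vartheta\ge1$ or in weaker topologies. Nor does it cover counterterms that differ from the Wick counterterm by $N^{3\alpha-1-o(1)}$ or more.

## Appendix A. Auxiliary Proofs

We use the standard product estimate in anisotropic Sobolev spaces [22]:
$$\|B(fg)\|_2\lesssim\|f\|_\infty\|Bg\|_2+\|g\|_\infty\|Bf\|_2. \tag{A.1}$$

### A.1. Proof of Lemma 2.2

We follow the method of [19]. Write $\Xi=\mathfrak h\Psi$, where $\mathfrak h=\chi$ or $\mathfrak h=N^2\mu/\bar\ell$. In both cases $|\mathfrak h|\lesssim\min(1,N/\Lambda)^{2+2\sigma}$. With Brownian motions $\mathsf b_k$,
$$\hat\Xi(t,k)=\int_0^T\mathcal K_k(t-t')\,d\mathsf b_k(t'),\qquad\hat{\mathcal K}_k=\langle k\rangle^{\alpha+1-d/2}\mathfrak h/\ell .$$
The kernels $\mathcal K_k$ are real. Each $\omega$-derivative of $\mathfrak h/\ell$ gains a factor $|\ell|^{-1}\le\langle k\rangle^{-2}$. By Plancherel's theorem and interpolation, for $0\le\theta\le4$,
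$$\int|t|^\theta\mathcal K_k^2\,dt\lesssim\langle k\rangle^{-2\theta}\Gamma(k),\qquad\Gamma(k)=\langle k\rangle^{2\alpha-d}\min(1,N/\langle k\rangle)^4. \tag{A.2}$$
In particular $\mathbb E|\hat\Xi(t,k)|^2\lesssim\langle t\rangle^{-4}\Gamma(k)$.

*Parts 2 and 3.* The first bound in part 2 follows by summing over $k$. Next, $\mathbb E[\Xi_1\Xi_2]=\mathcal R*\mathbb 1_{[0,T]}$ with $\mathcal R=\sum_k\mathcal K_k^{1}\mathcal K_k^{2}$, the superscripts labelling the two fields. For $\nu=1,2$,
$$\Big\|\mathcal R*\mathbb 1_{[0,T]}-\mathbb 1_{[0,T]}\int\mathcal R\Big\|_{L^\nu}\lesssim\int|t|^{1/\nu}|\mathcal R|\,dt\lesssim\sum_k\langle k\rangle^{-1}\Gamma(k)\prec N^{(2\alpha-1)_+}.$$
For the pair $X,Y$,
$$b=\int\mathcal R=N^2\sum_k\langle k\rangle^{2\alpha+4-d}\int\frac{\chi\mu}{|\ell|^4}\frac{d\omega}{2\pi}\asymp N^{2\alpha},$$
because the integrand is positive and the dyadic shell $\Lambda\asymp N$ dominates.

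For part 3, the kernel of $X$ satisfies $\int\mathcal K_k^2\gtrsim\langle k\rangle^{2\alpha-d}$ when $|k|\le N$. By (A.2), the region $|t|\ge c$ contributes only a fraction $O(|k|^{-2})$ of this integral.

*Parts 1, 4 and 5.* We use the convolution bound
$$\sum_k\langle k\rangle^{a-d}\langle n-k\rangle^{a'-d}\lesssim\langle n\rangle^{a+a'-d}\qquad(a,a'>0,\ a+a'<d). \tag{A.3}$$
Suppose that $j$ jointly Gaussian, spatially stationary fields have Fourier variances at most $a_i^2\langle t\rangle^{-4}\langle k\rangle^{2\beta_i-d}$, where $\beta_i>0$ and $\sum\beta_i<1$. Since $d\ge2$, Wick's formula, (A.3), hypercontractivity and Besov embedding apply. They bound the $\mathcal C^{-\beta'}$ norm of the Wick product, in every $L^\nu(\mathbb P)$, by a multiple of $\langle t\rangle^{-2}\prod a_i$ whenever $\beta'>\sum\beta_i$.

For part 1 with $\beta>0$, take $\beta_i$ just below $\beta/j$ and $a_i\asymp N^{(\alpha-\beta_i)_+}$. For $\beta=0$, sum the dyadic blocks of each $\Xi_i$ and use part 2. For part 5, take $\beta_i$ just below $1/2$ and $a_i\asymp N^\alpha|a|^{\beta_i}$. For part 4, take $\beta_i=\alpha+\varepsilon$ and telescope. The factor $X-\Psi$ has $a_i\asymp N^{-\varepsilon}$, because $|1-\chi|\lesssim(\Lambda/N)^\varepsilon$.

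This proves the bounds in $L^\nu_t$ for all finite $\nu$. Since $2\sigma>\alpha$, the time derivatives of the Wick products have moments in $L^2_tL^\infty_x$ bounded by a fixed power of $N$. The inequality
$$\sup_t\|\Theta\|^{\nu+1}\lesssim_\nu\|\Theta\|_{L_t^{2\nu}}^\nu\|\partial_t\Theta\|_{L^2_t},$$
with $\nu$ large, gives the $L^\infty_t$ bounds in parts 1 and 5, also in moments.

Since $B\chi\le\min(A,B)$ and $\sigma>\alpha$, summation over dyadic shells gives $\mathbb E\|BX\|_2^2\lesssim N^{2\alpha}$. Together with (A.1), this verifies Assumption C for $\mathbb EX^2$.

*Part 6.* Each Fourier coefficient of $P'_K{:}X^3{:}$ is a triple Wiener integral over $[0,T]^3$ with a translation-invariant kernel. Integrate its variance in $t$ and enlarge two of the three intervals to $\mathbb R$. This gives
$$\mathbb E\|P'_K{:}X^3{:}\|_{L^2_tH^{-1}_x}^2\lesssim\sum_{k_1,k_2,k_3}\langle k_1+k_2+k_3\rangle^{-2}\int_{|\omega_1+\omega_2+\omega_3|\lesssim K^2}\prod_i|\hat{\mathcal K}_{k_i}(\omega_i)|^2\,d\omega .$$
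For $0<\beta'<1/3$, the integral over $\omega_1$ is at most a constant times
$$\langle k_1\rangle^{2\alpha-d}\min(1,K/\langle k_1\rangle)^2\le K^{2(\alpha-\beta')}\langle k_1\rangle^{2\beta'-d}.$$
Each of the other two integrals is $\lesssim N^{2(\alpha-\beta')}\langle k_i\rangle^{2\beta'-d}$. By (A.3), the total is $\lesssim(KN^2)^{2(\alpha-\beta')}$. Let $\beta'\uparrow1/3$. ∎

### A.2. Proof of Lemma 2.3

Put $a(t)=\|\Xi(t)\|_{L^\infty_x}+|C(t)|^{1/2}$. For real $\tau$,
$$F(\Xi+\tau)\operatorname{sgn}\tau\ge\tfrac12|\tau|^3-ca^3.$$
Solve the equation with zero data at time $-n$. By comparison, $|v|\le\bar v(t)$, where $\bar v'+\frac12\bar v^3=ca^3$ and $\bar v(-n)=0$. We have $\|\bar v\|_\infty\lesssim\|a\|_\infty$, and multiplication by $\bar v$ gives $\|\bar v\|_{L^4}\lesssim\|a\|_{L^4}$.

The equation can be written as $Lv+W_0v=-F(\Xi)$ with $W_0\ge-C(t)$, and $C(t)\to0$ at infinity. The energy estimate therefore bounds $v$ in $L^2$ uniformly in $n$, and we may let $n\to\infty$. The same estimate proves uniqueness. Bootstrapping with the product estimate gives $v\in H^q$.

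Under the stated bounds on $\Xi$, we now have $\|v\|_*\prec N^\alpha$ and $\|F(\Xi+v)\|_{L^2\cap L^\infty}\prec N^{3\alpha}$. Duhamel's formula over a time interval of length $N^{-2\alpha}$ gives $\|\nabla v\|_\infty\prec N^{2\alpha}$. Finally, by (A.1),
$$\|Bv\|_2\le N^{-2}\big(\|F(\Xi+v)\|_2+\|BF(\Xi+v)\|_2\big)\prec N^{3\alpha-2}+N^{2\alpha-2}\|Bv\|_2 .$$
The last term is absorbed because $\alpha<1$. ∎
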